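# The Approximability of Data Placement over Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider caches in a metric space, each of which can transmit a bounded number of objects per time slot. One transmission serves all waiting requests for its object, and a request pays its waiting time plus its distance to the cache. This *timed data placement problem* combines metric data placement, which has a constant-factor approximation, with broadcast scheduling, which has a polylogarithmic one.

We prove that the combination is much harder than either part. Unless P = NP, its approximation threshold is $2^{\Theta(\sqrt{\log n})}$, where $n$ is the number of caches and clients plus the length of the release horizon. Our algorithm is deterministic, respects capacities exactly, and allows arbitrary metrics and storage costs. The hardness result holds on ultrametrics with unit capacities, unit demands and no storage costs.

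With $m$ caches the algorithm also achieves ratio $O(\sqrt m\log^3 n)$, and the natural LP can have integrality gap $\Omega(\sqrt m)$ with $n=m^{O(\log m)}$. Finally, if capacities are doubled in every $k$th slot, one can come within a factor $O(k^2)$ of the original optimum.

## 1 Introduction

Suppose that servers spread over a network deliver data objects on demand, and that each can deliver only a few distinct objects at a time. A client whose object is not currently offered nearby has two options: use a more distant server, or wait. Data placement studies the first option, and broadcast scheduling studies the second. Baev, Rajaraman and Swamy [1] observed that these are the same problem on two kinds of distances, a metric and a directed line. We ask what happens when clients have both options.

We formulate this as the *timed data placement problem*. There are a set $\mathcal F$ of $m$ caches and a set $\mathcal D$ of clients in a common metric $c$, and a set of objects, each requested by some client. Time is divided into slots $0,1,2,\dots$.

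- In each slot, cache $i$ may hold and transmit at most $u_i$ objects, where $u_i\ge1$ is an integer. Each transmission of object $o$ by cache $i$ has a storage cost $f_i^o\ge 0$.
- Client $j$ has demand $d_j$ for object $o(j)$, and a release time $r_j\in\{0,\dots,T-1\}$. It must be assigned to a transmission of $o(j)$ by some cache $i$ in a slot $t\ge r_j$. Its *response time* is $c_{ij}+t-r_j+1$.

The objective is the total storage cost plus the demand-weighted sum of the response times. The problem is offline. As in [1], the time line is given explicitly, and we put $n=m+|\mathcal D|+T$. Logarithms are to base 2.

If waiting is forbidden, each slot is an instance of data placement. With one cache and no storage costs, we have broadcast scheduling for average response time. In view of the results for these two problems, one would expect a polylogarithmic approximation. We show that there is none unless P = NP, and we determine the right ratio up to the constant in its exponent.

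**Our results and techniques.** Our main result has two parts.

- There is a deterministic polynomial-time algorithm with ratio $O\big(\min\{2^{\sqrt{(\log n)/2}},\sqrt m\}\cdot\log^3n\big)$ (Theorem 3.7).
- For some constant $\gamma>0$, it is NP-hard to achieve ratio $2^{\gamma\sqrt{\log n}}$, even on ultrametrics with unit capacities, unit demands and no storage costs (Theorem 5.6).

The algorithm rounds the natural LP. We show unconditionally that this LP has integrality gap $2^{\Theta(\sqrt{\log n})}$, and that the gap can be $\Omega(\sqrt m)$ when $n=m^{O(\log m)}$ (Theorem 5.7). The difficulty comes from exact capacities: doubling them in every $k$th slot permits ratio $O(k^2)$ (Theorem 4.1).

One phenomenon underlies both bounds. A cache can often choose between sending an object early and sending it late. A request released in between can use a late transmission from either of two regions, and so it links the choices made in those regions. Every distance scale can therefore double the number of linked choices. With ratio $R$ between scales there are about $\log_Rn$ relevant scales, so a single choice may affect $2^{\log_R n}$ caches. The algorithm loses about $R$ by rounding distances, and about $\sqrt{2^{\log_Rn}}$ by balancing the choices. The reduction shows that losses of this form cannot both be avoided.

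**Related work.** The 10-approximation for data placement in [1] was improved to 8 by Swamy [15], through a reduction to matroid median, and to $1+2e$ by Etesami [8].

For broadcast scheduling, Kalyanasundaram, Pruhs and Velauthapillai [10] obtained a constant ratio with extra speed. Bansal, Charikar, Khanna and Naor [3] showed that speed $1+\epsilon$ suffices, and Theorem 4.1 is an analogue of their result for networks. Without extra speed, Bansal, Coppersmith and Sviridenko [5] obtained ratio $O(\log^2n/\log\log n)$. Bansal, Charikar, Krishnaswamy and Li [4] improved this to $\tilde O(\log^{1.5}n)$, and proved an $\Omega(\log n)$ integrality gap and $\Omega(\log^{1/2-\epsilon}n)$ hardness.

We know of no earlier study of the combined problem, and of no lower bound for it stronger than those inherited from [4]. For a single cache, our guarantee is weaker than that of [4].

### 1.1 Relationship with the work of [1] and [4]

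Our LP is that of [1], with one cache for each location and slot. The connection between broadcast scheduling and the discrepancy of permutations is due to [4], and we use it in both directions. Rounding by repeated halving goes back to Lovász, Spencer and Vesztergombi [13]. Amplifying a constant gap by signed sums follows Charikar, Newman and Nikolov [7].

There are two new ingredients. One is a bound on how many choices can be linked in space and time (Lemma 3.4). The other is a tournament of requests that copies a bit to $2^h$ caches using only $h$ scales (Section 5).

## 2 An LP relaxation

An optimal schedule makes at most $|\mathcal D|$ transmissions. Idle slots after time $T-1$ can be removed at each cache, so slots $0,\dots,n-1$ suffice. In the following LP, $t$ ranges over these slots, and $x_{itj}$ exists only for $t\ge r_j$.

$$
\begin{aligned}
\min\quad&\sum_{i,t,o}f_i^oy_{it}^o+\sum_{j,i,t}d_j(c_{ij}+t-r_j+1)\,x_{itj}&&\text{(P)}\\
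\text{s.t.}\quad&\textstyle\sum_{i,t}x_{itj}=1&&\forall j\\
&x_{itj}\le y_{it}^{o(j)}&&\forall i,t,j\\
&\textstyle\sum_o y_{it}^o\le u_i&&\forall i,t\\
&x_{itj},\,y^o_{it}\in[0,1].
\end{aligned}
$$

Fix an optimal solution $(x,y)$, and let $LP$ be its value. Write $\bar C_j=\sum_{i,t}(c_{ij}+t-r_j+1)x_{itj}$, and note that $\bar C_j\ge1$.

We use two known results.

**Theorem 2.1 (Fakcharoenphol, Rao and Talwar [9]).** *Given a metric $c$ on $N$ points and nonnegative weights $w_{ab}$, one can deterministically find in polynomial time an ultrametric $c'\ge c$ with $\sum w_{ab}c'_{ab}\le O(\log N)\sum w_{ab}c_{ab}$.*

**Theorem 2.2 (Levy, Ramadas and Rothvoss [11], following [2, 6]).** *Given a matrix $A$ with $N\ge2$ columns, each of Euclidean norm at most 1, one can deterministically find in polynomial time $\varepsilon\in\{\pm1\}^N$ with $\|A\varepsilon\|_\infty=O(\sqrt{\log N})$.*

## 3 The rounding procedure

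### 3.1 Overview of the algorithm

We partition space and time into nested cells, and break $y$ into units of value $1/M$. A client benefits most from the latest units in its cell. We therefore require that at most one of the last $M$ units of an object in a cell be selected. If each unit is also selected with probability $1/M$, then a client finds its object in a cell about as often as it does in the LP.

We split the units into $M$ sets that obey this requirement, and merge them in pairs until one remains. Each merge decomposes into small binary choices, which we make by Theorem 2.2 so that no cache falls far behind. Finally, queueing enforces the capacities.

The algorithm has an integer parameter $R$ with $2\le R\le 2n$. Let $h$ be the least integer with $R^h\ge n$. We first allow a few coin flips, and remove them at the end.

### 3.2 Obtaining $M$ independent sets

**Step I: Building cells.** Apply Theorem 2.1 to $\mathcal F\cup\mathcal D$ with weights $w_{ij}=d_j\sum_tx_{itj}$. For $\ell\ge0$, the level-$\ell$ *clusters* are the classes of the equivalence relation $c'_{ab}\le R^\ell$.

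Choose a shift $\theta\in\{0,\dots,R^h-1\}$. For $\ell<h$, a level-$\ell$ *period* consists of the slots with a common value of $\lfloor(t+\theta)/R^\ell\rfloor$. For $\ell\ge h$, all $n$ slots form one period. Levels below $h$ are *low*, and the others are *high*.

A level-$\ell$ *cell* is the product of a cluster and a period of that level. Its *children* are the level-$(\ell-1)$ cells inside it. We stop at the first high level that has a single cell, so there are polynomially many levels.

The level-$\ell$ cell of client $j$ is the one containing $(j,r_j)$. Let $\gamma_{j\ell}$ be the sum of $x_{itj}$ over the pairs $(i,t)$ outside this cell. It is zero at the top level.

**Lemma 3.1.** *One can find $\theta$ such that $\sum_jd_j\sum_\ell R^\ell\gamma_{j\ell}=O(\log n)\cdot LP$.*

**Proof.** Fix $i,t,j$ and choose $\theta$ uniformly. The sum of $R^\ell$ over the levels whose clusters separate $i$ and $j$ is at most $2c'_{ij}$. The periods of a low level $\ell$ separate $t$ and $r_j$ with probability at most $(t-r_j)/R^\ell$. So the expectation of the left side is at most
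$$\sum_{j,i,t} d_jx_{itj}\big(2c'_{ij}+h(t-r_j)\big)=O(\log n)\cdot LP.$$
We try all $R^h\le nR$ shifts. ∎

**Step II: Breaking $y$ into units.** Let $M$ be the least power of two that is at least $n^4$. For each $(i,t,o)$, create $\lfloor(M+n^2)y^o_{it}\rfloor$ *units* of object $o$ at cache $i$ and slot $t$. Order the units of each object by slot, breaking ties in a fixed way.

For an object $o$ and a cell $C$, let $U_o(C)$ consist of the last $M$ units of $o$ in $C$, or of all of them if there are fewer. There is one exception: if $C$ is high and some child of $C$ contains at least $M$ units of $o$, we set $U_o(C)=\emptyset$.

Two units *conflict* if they lie in a common set $U_o(C)$. A set of units is *independent* if no two of them conflict.

**Lemma 3.2.** *For every client $j$ and level $\ell$, there is a set $Z_{j\ell}$ of at least $(1-2\gamma_{j\ell})M$ pairwise conflicting units of $o(j)$ in the level-$\ell$ cell of $j$. If $\ell$ is low, their slots are at least $r_j$.*

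**Proof.** Let $C$ be this cell and $o=o(j)$. There are at most $n^2$ pairs $(i,t)$. So the number of units of $o$ in $C$ with slot at least $r_j$ is at least
$$(M+n^2)(1-\gamma_{j\ell})-n^2\ge(1-2\gamma_{j\ell})M.$$
If the exception does not apply to $C$, take the units of $U_o(C)$ with slot at least $r_j$.

Otherwise $C$ is high. Descend through children containing at least $M$ units of $o$, until reaching a cell $C'$ to which the exception does not apply. Take $U_o(C')$, which has size $M$. ∎

**Lemma 3.3.** *The units can be partitioned into $M$ independent sets.*

**Proof.** Color the units of each object greedily, from last to first. Consider a unit $p$ that has a conflict, and let $C$ be the highest cell with $p\in U_o(C)$. Every later unit that conflicts with $p$ lies in $C$, and hence in $U_o(C)$. So at most $M-1$ colors are forbidden for $p$. ∎

The next lemma is the key to the analysis. Let $L=\min\{2^{h+1},\,m(h+3)\}$.

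**Lemma 3.4.** *Let $X,X'$ be disjoint independent sets. Each component of the conflict graph on $Y=X\cup X'$ has at most $h+3$ units at any one cache, and at most $L$ units in all.*

**Proof.** Fix an object and omit it from the notation. The *level* of an edge is the lowest level of a cell $C$ such that $U(C)$ contains both of its ends. An *$\ell$-component* is a component of the subgraph formed by the edges of level at most $\ell$. It lies in one level-$\ell$ cell.

Each set $U(C)$ contains at most two units of $Y$, so a level-$\ell$ cell contains at most one edge of level $\ell$. Thus a 0-component has at most two units. For $\ell\ge1$, an $\ell$-component is either one $(\ell-1)$-component, or two of them joined by an edge. It therefore has at most $2^{\ell+1}$ units.

We claim that for low $\ell$, an $\ell$-component has at most $\ell+2$ units at each cache. This is clear for $\ell=0$. Suppose that an edge $\{p,p'\}$ of level $\ell$ in cell $C$ joins $(\ell-1)$-components $A\ni p$ and $A'\ni p'$, where $p$ precedes $p'$. If $A'=\{p'\}$, the claim follows by induction.

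Otherwise, take another unit $p''\in A'$. It lies in $C$ but not in $U(C)$, so it precedes $p$. Since $p''$ and $p'$ share a level-$(\ell-1)$ period, $p$ lies in that period too. If $p$ and $p'$ also shared a level-$(\ell-1)$ cluster, they would both be among the last $M$ units of one child of $C$, and their edge would have level below $\ell$. So $A$ and $A'$ lie in different clusters and have no cache in common. The claim again follows by induction.

A component with only low edges thus has at most $2^h$ units, and at most $h+1$ per cache.

Finally, suppose that the highest edge of a component comes from a high cell $C$. Then $U(C)\neq\emptyset$, so every child $C'$ has fewer than $M$ units, all of which belong to $U(C')$. Each child therefore contains at most two units of $Y$, and the component has at most four units. Since $h\ge1$, the stated bounds hold in all cases. ∎

### 3.3 Converting the sets to a schedule

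**Step III: Merging.** Pair up the current independent sets. For each pair $X,X'$ and each component $A$ of its conflict graph, a sign $\varepsilon_A$ will determine whether we keep $A\cap X$ or $A\cap X'$. Every choice of signs merges each pair into one independent set.

Form a matrix with a column for each component $A$, and a row for each cache $i$ and dyadic interval $I$ of slots. The entry is the number of units of $A\cap X$ in $\{i\}\times I$, minus the corresponding number for $A\cap X'$.

By Lemma 3.4, the entries have absolute value at most $h+3$, and the absolute values in a column sum to $O(L\log n)$. Each column therefore has norm $O(\sqrt L\log n)$. Choose the signs by Theorem 2.2, and then negate all of them with probability $1/2$.

Repeat this for $\log M$ rounds, and let $X^*$ be the one remaining set.

**Lemma 3.5.** *The set $X^*$ is independent and contains each unit with probability $1/M$. For some integer $B=O(\sqrt L\log^{2.5}n)$, it always has at most $u_i|I|+B$ units in $\{i\}\times I$, for every cache $i$ and interval $I$.*

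**Proof.** In each round, every remaining unit survives with conditional probability $1/2$. This proves the first statement.

There are polynomially many units, and an interval is a disjoint union of $O(\log n)$ dyadic intervals. So if $\{i\}\times I$ holds $a$ units before a round, it holds at most $a/2+b$ afterwards, where $b=O(\sqrt L\log^{2.5}n)$. Its final count is therefore at most
$$\Big(1+\frac{n^2}{M}\Big)\sum_{t\in I}\sum_oy^o_{it}+2b\le u_i|I|+1+2b.$$
Here we used that the double sum is at most $\min\{u_i|I|,n^2\}$. ∎

**Step IV: Queueing.** Each unit of $X^*$ joins a first-in first-out queue at its cache in its slot. In every slot, cache $i$ transmits the first $u_i$ waiting units, or all of them if there are fewer.

No unit is delayed by more than $B$ slots. Indeed, suppose that a unit with slot $t$ is still waiting after slot $t+B$. Let $t_0\le t$ be the start of the current run of fully used slots. Then more than $u_i(t+B-t_0+1)$ units have slots in $[t_0,t]$, contradicting Lemma 3.5.

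All transmissions thus occur before slot $n+B$. Our schedule consists of these transmissions, followed by a second copy of them shifted by $n+B$.

**Lemma 3.6.** *The schedule serves every client, and its expected cost is $O(R\log n+B)\cdot LP$.*

**Proof.** The expected storage cost is at most $2(1+n^2/M)\le4$ times that of $y$.

Let $\mu_{j\ell}=1-|X^*\cap Z_{j\ell}|$. By Lemmas 3.2 and 3.5, $\mu_{j\ell}\in\{0,1\}$ and $\mathbb E\,\mu_{j\ell}\le2\gamma_{j\ell}$. In particular, $\mu_{j\ell}$ is always zero at the top level. Let $\ell$ be the first level at which it is zero.

If $\ell$ is low, the selected unit serves $j$ with response time at most $2R^\ell+B$. If $\ell$ is high, the second copy of that unit comes after $r_j$. It serves $j$ with response time at most $R^\ell+2(n+B)\le3R^\ell+2B$. In both cases the response time is at most
$$3+2B+3R\sum_{\ell'}R^{\ell'}\mu_{j\ell'}.\tag{1}$$
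Take expectations, and use Lemma 3.1 and $\sum_jd_j\le LP$. ∎

Both (1) and the bound on the storage cost are affine functions of the indicator vector of $X^*$. Their conditional expectations after each round are therefore easy to compute. So we can replace every coin flip by its better outcome.

Taking $R=2^{\lceil\sqrt{(\log n)/2}\,\rceil}$ gives $h\le\sqrt{2\log n}+1$, and hence $\sqrt L\le2\cdot2^{\sqrt{(\log n)/2}}$. Taking $R=2$ gives $L=O(m\log n)$. We return the better of the two schedules.

**Theorem 3.7.** *There is a deterministic polynomial-time algorithm for the timed data placement problem that respects all capacities and has cost*
$$O\Big(\min\big\{2^{\sqrt{(\log n)/2}},\sqrt m\big\}\cdot\log^3n\Big)\cdot LP.$$

## 4 An extension: extra capacity

With a little slack, filtering in the manner of Lin and Vitter [12] suffices.

**Theorem 4.1.** *Let $k\ge1$ be a fixed integer, and allow cache $i$ to make $2u_i$ transmissions in each slot divisible by $k$. One can find in polynomial time a schedule of cost $O(k^2)\cdot LP$, where $LP$ refers to the original capacities.*

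**Proof.** Put $\eta=1/(8k)$ and $\rho_j=\lceil\bar C_j/\eta\rceil$. Let $N_j$ consist of the pairs $(i,t)$ with $x_{itj}>0$ that give $j$ response time at most $\rho_j$. By Markov's inequality, they carry mass at least $1-\eta$.

For each object, scan its clients in increasing order of $\rho_j$. Make $j$ a *leader* if $N_j$ is disjoint from the sets of the earlier leaders for that object. For a leader $j$, let $z_{itj}$ be $x_{itj}$ restricted to $N_j$ and scaled to total 1. By disjointness, the leaders for object $o$ put mass at most $y^o_{it}/(1-\eta)$ on $(i,t)$.

Give leader $j$ the window $W_j$ of $8k\rho_j$ slots starting at $r_j+\rho_j$. We claim that the mass of each leader can be moved into its window, at the same caches, within the enlarged capacities.

By Hall's theorem, it suffices to check one cache $i$ and an interval $I$ that contains some window. Then $|I|\ge k$. A leader with $W_j\subseteq I$ has $\rho_j\le\eta|I|$, so its mass lies in $I$ or in the preceding $\eta|I|$ slots. The total such mass at $i$ is at most
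$$\frac{1+\eta}{1-\eta}u_i|I|\le\Big(1+\frac1{2k}\Big)u_i|I|\le u_i\big(|I|+\lfloor|I|/k\rfloor\big).$$
This proves the claim.

By the integrality of minimum-cost flows, we can now give each leader $j$ a transmission in $W_j$ at a cache that occurs in $N_j$. The total storage cost is at most $LP/(1-\eta)$.

Every client $j'$ has a leader $j$ for its object with $\rho_j\le\rho_{j'}$ and a pair $(i,t)\in N_j\cap N_{j'}$. Since $r_{j'}\le t<r_j+\rho_j$, the leader's transmission can serve $j'$. Its distance from $j'$ is at most $3\rho_{j'}$. Since $r_j\le t<r_{j'}+\rho_{j'}$, the response time is at most $(8k+5)\rho_{j'}=O(k^2)\bar C_{j'}$. ∎

## 5 Hardness results

We reduce from three-dimensional matching. An instance has disjoint sets $V_1,V_2,V_3$ of size $\nu$, and a set $E\subseteq V_1\times V_2\times V_3$ of triples.

**Theorem 5.1 (Petrank [14]).** *There are constants $\Delta$ and $\delta>0$ such that, when each element lies in at most $\Delta$ triples, it is NP-hard to distinguish instances with a perfect matching from instances in which every matching has size at most $(1-\delta)\nu$.*

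We may assume that every element lies in some triple.

In the reduction, a Boolean variable is an object that each of $2^h$ caches must send either early or late. The caches are fully loaded, so every wasted slot creates a lasting backlog. A tournament of requests forces the caches to agree on almost all variables. To avoid waste, each pair of caches must then nearly satisfy a list of linear equations. Without a large matching, these equations have large errors.

The notation below is independent of that of Section 3.

### 5.1 The construction

Let $q\ge4$ be a power of two. Call a list $\Sigma$ of $g$ vectors in $\{\pm1\}^q$ *spread* if
$$\frac1g\sum_{\sigma\in\Sigma}|\langle\sigma,r\rangle|\ge\frac{\|r\|_2}{16}\qquad\text{for all }r\in\{-1,0,\dots,\Delta-1\}^q.$$

**Lemma 5.2.** *A spread list with $g=q^4$ can be built in time polynomial in $q$. There also exists one whose length $g=O(q)$ is a power of two.*

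**Proof.** Suppose that the coordinates of $\sigma$ are uniform and 4-wise independent. Then $Z=\langle\sigma,r\rangle$ has $\mathbb EZ^2=\|r\|_2^2$ and $\mathbb EZ^4\le3\|r\|_2^4$. The Paley–Zygmund inequality gives $\Pr[|Z|\ge\|r\|_2/2]\ge3/16$.

The $q^4$ polynomials of degree at most 3 over $GF(q)$ provide such a distribution, by taking one bit of each value. This gives the first list.

For the second, take $g$ independent samples. For a fixed $r$, the probability that fewer than $g/8$ of them have $|Z|\ge\|r\|_2/2$ is $e^{-\Omega(g)}$. Take a union bound over the $(\Delta+1)^q$ vectors $r$. ∎

Fix a spread list whose length $g$ is a power of two, and set
$$2^h=8g,\quad K=4^hq,\quad P=\Delta qK,\quad R=(h+1)P,\quad T=4R^{h+2}.$$
For $0\le\ell\le h$, *phase $\ell$* consists of the slots in $[\ell P,(\ell+1)P)$. The *variables* are the objects $(e,k,a)\in E\times[q]\times[K]$. Let $N$ be their number.

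**The tree.** Take a complete binary tree with leaves $0,\dots,2^h-1$. Call a leaf *odd* or *even* according to the parity of the number of ones in its binary expansion. The *finalists* of an internal node are the leftmost leaves of its two children. They have opposite parities, and the finalist pairs of all nodes form a spanning tree on the leaves.

The *rank* of a leaf $z$ is the largest $\lambda\le h$ such that $2^{\lambda-1}$ divides $z$. Under a node of height $\ell\ge1$, the leaves of rank at least $\ell$ are exactly its two finalists.

**The caches.** Put $V_4=V_1$, and label the $4g$ nodes of height 1 by the pairs $(\kappa,\sigma)\in[4]\times\Sigma$. For each such node and each $v\in V_\kappa$, create a *pair* $(\kappa,\sigma,v)$ of unit-capacity caches, one at each leaf of the node. There are $m=2^h\nu$ caches. A cache $s$ inherits the parity and the rank $\lambda(s)$ of its leaf.

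The two caches of a pair are at distance $R^2$. Any other two are at distance $R^{\max\{2,\ell\}+1}$, where $\ell$ is the height of the lowest common ancestor of their leaves. This is an ultrametric.

The variables of both caches of the pair $(\kappa,\sigma,v)$ are the $(e,k,a)$ with $v\in e$. Thus every variable has exactly one cache at each leaf, and each cache $s$ has $N_s\le P$ variables.

Divide the variables of the pair into the *blocks*
$$J_a^\pm=\{(e,k,a):v\in e,\ \sigma_k=\pm1\},\qquad a\in[K],$$
listed in the same order at both caches. The *target* of $J_a^\pm$ is $b(J_a^\pm)=|\{k:\sigma_k=\pm1\}|$. The *quota* of a block $J$ is $b(J)$ at the odd cache, and $|J|-b(J)$ at the even cache. Let $Q_s$ be the total quota at $s$.

Reserve the first $Q_s$ slots of phase 0 at $s$ for the blocks in order, giving each as many consecutive slots as its quota. Also reserve the first $N_s-Q_s$ slots of phase $\lambda(s)$.

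**The clients.** Every client is located at a cache. A *private* object is one that only one client requests. There are three kinds of clients.

- *Level-0 clients* have demand $R^h$. Cache $s$ has one for each of its variables, with release time equal to the total quota of the blocks preceding that variable's block. It also has one for a private object in each unreserved slot of $[0,R)$. Thus it has exactly $R$ level-0 clients.
- *Level-$\ell$ clients*, for $1\le\ell\le h$, have demand $R^{h-\ell}$. There is one for each variable and each node of height $\ell$. It is released at time $\ell P$, at the variable's cache at the leftmost leaf of the node. There are $N(2^h-1)\le mP$ such clients in total.
- *Tail clients* have demand 1. Each cache has one for a private object in each slot of $[R,T)$.

The *region* of a level-$\ell$ client is its own cache if $\ell=0$, its pair if $\ell=1$, and the set of caches under its node if $\ell\ge2$. Caches in the region are within distance $R^{\ell+1}$ of the client. All others are at distance at least $R^{\ell+2}$.

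There are no storage costs. The total demand is $O(mT)$. So we can replace clients by unit-demand copies without changing the optimum, and the resulting instance has $n=O(mT)$.

### 5.2 Analysis

**Lemma 5.3.** *If there is a perfect matching, then some schedule costs at most $2mT$. If there is a fractional perfect matching, then $LP\le2mT$.*

**Proof.** Call $(e,k,a)$ true if $e$ is in the matching. Each block $J$ has exactly $b(J)$ true variables. Odd caches send their true variables, and even caches their false variables, in the slots reserved for the blocks. Each cache $s$ sends its remaining variables in the reserved slots of phase $\lambda(s)$. Private objects are sent on release.

Every level-0 client has response time at most $R$. For a level-$\ell$ client with $\ell\ge1$, one of the two finalists sends its variable in phase $\ell$ or later, so its response time is at most $R+R^{\ell+1}$. These clients together cost at most $3mR^{h+2}\le mT$. The tail clients cost at most $mT$.

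Given a fractional perfect matching $w$, treat $(e,k,a)$ as true to extent $w_e$, and spread each fraction evenly over the corresponding reserved slots. The same calculation applies. ∎

For the converse, fix a schedule and assignment of cost at most $\beta mT$.

A level-$\ell$ client, $0\le\ell\le h$, is *bad* if its response time is at least $R^{\ell+2}$. Such a client costs at least $T/4$, so at most $4\beta m$ clients are bad. Every other client of levels $0,\dots,h$ is served within its region before slot $T/2$.

A transmission is *primary* if it serves a level-0 client that is not bad. Distinct such clients have distinct primary transmissions. A slot before $T/2$ at a cache is *wasted* if it holds neither a primary transmission nor one that serves a tail client. Let $F_s$ be the number of wasted slots at $s$ plus the number of bad clients located at $s$.

A variable is *early* at $s$ if it has a primary transmission there in phase 0. A transmission of a variable at $s$ before slot $T/2$ is *irregular* if it is not primary, or if it occurs after phase $\lambda(s)$.

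**Lemma 5.4.** *The following hold.*

1. *$\sum_sF_s\le10\beta m$.*
2. *In any prefix of the list of blocks at $s$, the number of early variables is at least the total quota of the prefix minus $F_s$.*
3. *Cache $s$ makes at most $2F_s$ irregular transmissions.*
4. *Suppose that a variable is early at both finalists of a node. Then its client for that node is bad, or the variable has an irregular transmission in that client's region.*

**Proof.** (1) Let $W$ be the number of wasted slots, and let $T/2<t\le T$. Of the $mt$ slots before time $t$, at least $mR-4\beta m$ hold primary transmissions, and $W$ are wasted. On the other hand, $m(t-R)$ tail clients are released before time $t$, and each needs its own slot. So at least $W-4\beta m$ of them are still waiting at time $t$. Summing over $t$ gives $(W-4\beta m)T/2\le\beta mT$, so $W\le6\beta m$. Now add the bad clients.

(2) Let $t$ be the total quota of the prefix. The only clients at $s$ released before time $t$ are those of variables in the prefix. So each of the first $t$ slots at $s$ is wasted, or makes one of these variables early.

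(3) A non-primary transmission of a variable before slot $T/2$ occupies a wasted slot, so there are at most $F_s$ of them. Next, the number of level-0 clients released at $s$ in phases $0,\dots,\lambda(s)$ equals the number of slots in these phases. These clients include those of all the variables of $s$. All but at most $F_s$ of the slots hold primary transmissions, so at most $F_s$ of the clients have a later primary transmission.

(4) Let the node have height $\ell$. Suppose that the client is not bad and that the transmission serving it is not irregular. This transmission is then primary, takes place at a cache $s$ in the region, and lies in a phase between $\ell$ and $\lambda(s)$. So $\lambda(s)\ge\ell$, and $s$ is the variable's cache at a finalist. But its primary transmission there is in phase 0, a contradiction. ∎

**Lemma 5.5.** *If some schedule costs at most $\beta mT$, then there is a matching of size $\nu\big(1-O(\Delta\beta/\sqrt q)\big)$.*

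**Proof.** *Each pair nearly meets its targets.* Consider a pair $(\kappa,\sigma,v)$ with odd cache $s$ and even cache $s'$, and put $F=F(\kappa,\sigma,v)=F_s+F_{s'}$. By parts (3) and (4) of Lemma 5.4, at most $3F$ variables are early at both caches.

Consider a prefix of blocks with $p$ variables and total target $b$. By part (2), at least $b-F$ of its variables are early at $s$, and at least $p-b-F$ are early at $s'$. So at most $b+4F$ are early at $s$. Subtracting consecutive prefixes, we obtain for every block $J$
$$\big|\,\#\{\text{variables of }J\text{ early at }s\}-b(J)\,\big|\le5F.\tag{2}$$

*The caches agree on most variables.* Call a variable *spoiled* if, at some node, it is early at both finalists or at neither. At most $3\sum_sF_s\le30\beta m$ variables have a bad client or an irregular transmission. By part (4), at any fixed node at most $30\beta m$ variables are early at both finalists.

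The quotas at an odd leaf sum to $\nu qK$, and those at an even leaf sum to $N-\nu qK$. By parts (1) and (2), the numbers of early variables at the two finalists therefore sum to at least $N-10\beta m$. So at most $40\beta m$ variables are early at neither.

Summing over the nodes, at most $70\cdot2^h\beta m=70\cdot4^h\beta\nu$ variables are spoiled. Since $K=4^hq$, there is an index $a$ for which at most $70\beta\nu/q$ of the variables $(e,k,a)$ are spoiled. Fix this $a$.

The finalist pairs form a spanning tree whose edges join leaves of opposite parity. So an unspoiled variable is early either exactly at the odd leaves or exactly at the even leaves. Put $\chi(e,k)=1$ if $(e,k,a)$ is early at leaf 1, and $\chi(e,k)=0$ otherwise.

*Extracting a matching.* For $v\in V_1\cup V_2\cup V_3$, define the vector $r_v$ by
$$r_v(k)=\sum_{e\ni v}\chi(e,k)-1,\qquad k\in[q].$$
Call $v$ *clean* if no variable $(e,k,a)$ with $v\in e$ is spoiled. At most $210\beta\nu/q$ elements are not clean.

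If $v\in V_\kappa$ is clean, applying (2) to $J_a^+$ and $J_a^-$ gives $|\langle\sigma,r_v\rangle|\le10F(\kappa,\sigma,v)$ for every $\sigma\in\Sigma$. Since $\Sigma$ is spread and $m=8g\nu$,
$$\sum_{v\text{ clean}}\|r_v\|_2\le\frac{160}{g}\sum_sF_s=O(\beta\nu).$$

An integer vector $r$ of length $q$ has at most $\|r\|_1\le\sqrt q\,\|r\|_2$ nonzero entries. The elements that are not clean contribute at most $210\beta\nu$ further nonzero entries. So the vectors $r_v$ have $O(\beta\nu\sqrt q)$ nonzero entries in total. Hence, for some $k$, the number $V$ of elements with $r_v(k)\ne0$ is $O(\beta\nu/\sqrt q)$.

At least $\nu-V$ triples have $\chi(e,k)=1$. Delete those that contain one of these $V$ elements. At most $\Delta V$ triples are deleted, and the rest form a matching. ∎

**Theorem 5.6.** *There is a constant $\gamma>0$ such that it is NP-hard to approximate timed data placement within $2^{\gamma\sqrt{\log n}}$. This holds on ultrametrics with unit capacities, unit demands and no storage costs.*

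**Proof.** Start from Theorem 5.1. Take $q=2^{\lceil\sqrt{\log\nu}\,\rceil}$, and use the explicit list of Lemma 5.2. Then $h=O(\log q)$ and $R=q^{O(1)}$, so $T=2^{O(\log^2q)}=\nu^{O(1)}$. The reduction therefore runs in polynomial time, and $n=\nu^{O(1)}$.

If there is a perfect matching, the optimum is at most $2mT$ by Lemma 5.3. If every matching has size at most $(1-\delta)\nu$, the optimum is $\Omega(\sqrt q)\cdot mT$ by Lemma 5.5. Finally, $\sqrt q=2^{\Omega(\sqrt{\log n})}$. ∎

**Theorem 5.7.** *For infinitely many $m$, there is an instance with $m$ caches and $n=m^{O(\log m)}$ whose optimum is $\Omega(\sqrt m)\cdot LP$. Consequently, the integrality gap of* (P) *is $2^{\Theta(\sqrt{\log n})}$.*

**Proof.** Take $\nu=2$ and the four triples $000$, $011$, $101$ and $110$. Giving each weight $1/2$ yields a fractional perfect matching, but any two of them intersect.

Use the short list of Lemma 5.2, so that $m=16g=O(q)$ and $n=2^{O(\log^2q)}$. We may take $g\ge q$, by repeating the list if necessary. By Lemma 5.3, $LP\le2mT$. By Lemma 5.5, the optimum is $\Omega(\sqrt q)\cdot mT$. The matching upper bound on the gap is Theorem 3.7. ∎

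Theorems 3.7 and 5.6 leave the constant in the exponent open.

## References

[1] I. Baev, R. Rajaraman, and C. Swamy. Approximation algorithms for data placement problems. *SIAM Journal on Computing*, 38(4), 2008.

[2] W. Banaszczyk. Balancing vectors and Gaussian measures of $n$-dimensional convex bodies. *Random Structures and Algorithms*, 12(4), 1998.

[3] N. Bansal, M. Charikar, S. Khanna, and J. Naor. Approximating the average response time in broadcast scheduling. In *Proceedings of SODA*, 2005.

[4] N. Bansal, M. Charikar, R. Krishnaswamy, and S. Li. Better algorithms and hardness for broadcast scheduling via a discrepancy approach. In *Proceedings of SODA*, 2014.

[5] N. Bansal, D. Coppersmith, and M. Sviridenko. Improved approximation algorithms for broadcast scheduling. In *Proceedings of SODA*, 2006.

[6] N. Bansal, D. Dadush, and S. Garg. An algorithm for Komlós conjecture matching Banaszczyk's bound. In *Proceedings of FOCS*, 2016.

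[7] M. Charikar, A. Newman, and A. Nikolov. Tight hardness results for minimizing discrepancy. In *Proceedings of SODA*, 2011.

[8] S. R. Etesami. An improved $(1+2e)$-approximation algorithm for metric data placement. arXiv:2611.13224, 2026.

[9] J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *Journal of Computer and System Sciences*, 69(3), 2004.

[10] B. Kalyanasundaram, K. Pruhs, and M. Velauthapillai. Scheduling broadcasts in wireless networks. In *Proceedings of ESA*, 2000.

[11] A. Levy, H. Ramadas, and T. Rothvoss. Deterministic discrepancy minimization via the multiplicative weight update method. In *Proceedings of IPCO*, 2017. arXiv:1611.08752.

[12] J. H. Lin and J. S. Vitter. $\epsilon$-approximations with minimum packing constraint violation. In *Proceedings of STOC*, 1992.

[13] L. Lovász, J. Spencer, and K. Vesztergombi. Discrepancy of set-systems and matrices. *European Journal of Combinatorics*, 7(2), 1986.

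[14] E. Petrank. The hardness of approximation: gap location. *Computational Complexity*, 4(2), 1994.

[15] C. Swamy. Improved approximation algorithms for matroid and knapsack median problems and applications. *ACM Transactions on Algorithms*, 12(4), 2016.
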